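# Stabilization of Unstable Linear Systems with Time-Varying Distributed Input Delays: A Sharp Minimum-Phase Threshold for Scalar Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which time-varying distributed input delays allow every stabilizable linear plant, however unstable, to be stabilized by feedback from its state. The kernel is scalar and absolutely continuous, and the delay is an unknown measurable function with values in $[r_1,r_2]$, where $0<r_1<r_2$. The answer is governed by the worst-case growth exponent $\zeta$ of the inverse of the delay operator. If $\zeta<0$, every stabilizable plant is stabilized by an explicit finite-dimensional linear controller. If $\zeta>0$ and the kernel is not identically zero on $[r_1,r_2]$, no causal controller stabilizes a single-input plant with sufficiently many poles in a given compact subset of the open right half-plane. Nonnegative nonincreasing kernels that are not constant on $[0,r_1]$ have $\zeta<0$ for every $r_2$, so their achievable delay margin is infinite. The constant kernel has $\zeta=0$. For this kernel, a stabilizable single-input plant without imaginary-axis poles has an infinite margin under nonlinear feedback if and only if it has at most one unstable pole.

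## 1. Introduction

An uncertain input delay usually limits the instability that feedback can overcome. For a pointwise delay, linear time-invariant (LTI) control of an exponentially unstable single-input single-output plant has a finite delay margin (Middleton & Miller, 2007), although periodic control removes this limit when the delay is constant (Miller & Davison, 2005). For time-varying delays, predictor feedback tolerates small measurable perturbations (Karafyllis & Krstic, 2013). Large unknown delays are treated by Zhou & Zhang (2025) for plants whose non-stable poles are at the origin. Talitckii *et al.* (2026) give sufficient synthesis conditions for time-varying state delays.

For distributed input delays, known kernels can be compensated by reduction (Artstein, 1982), and unknown constant delays by adaptation (Zhu *et al.*, 2020). Less is known when the length of the integration window varies. Zhou *et al.* (2012) treat plants whose poles lie on the imaginary axis. Feng, Nguang & Perruquetti (2020), whose model is our starting point, allow general kernels and an unknown measurable delay, and derive matrix inequalities that are sufficient for dissipative stabilization. When those inequalities are infeasible, one cannot tell whether the obstacle is the delay or the method.

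This paper studies the obstacle posed by the delay itself, for input delays with a scalar absolutely continuous kernel and with $0<r_1<r_2$. We attach an exponent $\zeta$ to the kernel and the delay interval, and prove the following.

- If $\zeta<0$, each stabilizable plant is stabilized by an explicit LTI controller. Quadratic dissipativity specifications that are strictly achievable without delay, and do not penalize the control, remain achievable (Theorem 1 and Corollary 1).
- If $\zeta>0$ and the kernel is not identically zero on $[r_1,r_2]$, some controllable plants defeat every causal controller, including nonlinear ones that measure the delay (Theorem 2). Under the same nonvanishing assumption, and whatever its sign, $\zeta$ is exactly the worst optimal closed-loop exponent over all controllable plants (Corollary 2).
- Nonnegative nonincreasing kernels that are not constant on $[0,r_1]$ give every stabilizable plant an infinite achievable delay margin (Theorem 3). The inequalities of Feng *et al.* (2020) cannot certify this in general (Proposition 2).
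- For the constant kernel, a stabilizable single-input plant without imaginary-axis poles has an infinite margin exactly when it has at most one unstable pole (Theorem 4).

We are not aware of earlier results of this kind for exponentially unstable plants with an unknown measurable window. Two ingredients are classical. The controller in Theorem 1 is a disturbance observer, whose connection with minimum phase is well understood for finite-dimensional LTI systems (Shim & Jo, 2009). Theorem 3 is a time-varying counterpart of Pólya's (1918) continuous Eneström–Kakeya theorem, and its proof uses Doeblin's minorization argument.

Section 2 formulates the problem, Section 3 presents the results, and Section 4 gives two examples. The longer proofs are in the appendices.

**Notation**

A *signal* is a locally integrable function on $\mathbb R$ that vanishes for $t<0$. For an input $u$ we write $U(t)=\int_0^tu$ and
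$$\|u\|_t=\max\{|U(\alpha)-U(\beta)|:\alpha,\beta\in[t-r_2,t]\}.$$
Convolution is denoted by $*$, and $\hat f(\sigma)$ is the Laplace transform of $f$. The set $\mathcal R$ consists of all measurable functions $r:\mathbb R\to[r_1,r_2]$. Step functions have finitely many steps. Eigenvalues and zeros are counted with multiplicity. The letter $c$ denotes a constant that may change from line to line.

## 2. Problem formulation

Let $0<r_1<r_2$ and let $k:[0,r_2]\to\mathbb R$ be absolutely continuous. We study
$$
\begin{aligned}
\dot x(t)&=Ax(t)+Bv(t)+D_1w(t),\qquad v(t)=\int_0^{r(t)}k(s)u(t-s)\,ds,\\
z(t)&=Cx(t)+D_2w(t),\qquad r\in\mathcal R,
\end{aligned}\tag{1}
$$
with state $x(t)\in\mathbb R^n$, control $u(t)\in\mathbb R^p$ and disturbance $w$. This is the model of Feng *et al.* (2020) with input kernel $\widetilde B_2(\tau)=k(-\tau)B$ and no other delay or control terms.

For $\rho\in[r_1,r_2]$, let $W_\rho u(t)=\int_0^\rho k(s)u(t-s)\,ds$. Integration by parts gives
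$$W_\rho u(t)=V_\rho U(t):=k(0)U(t)-k(\rho)U(t-\rho)+\int_0^\rho k'(s)U(t-s)\,ds.\tag{2}$$
This expression is continuous in $(t,\rho)$. Since $V_\rho$ annihilates constants,
$$|W_\rho u(t)|\le c\|u\|_t.\tag{3}$$
We write $W_r$ and $V_r$ when $\rho=r(t)$.

Our impossibility results concern the following large class of controllers.

**Definition 1.** Let $w=0$. A *causal controller* assigns a signal $u$ to each initial state $x_0$ and each $r\in\mathcal R$, so that $u|_{[0,t)}$ depends only on $x_0$ and $r|_{[0,t)}$. It *achieves the exponent* $\lambda$ if, for every $x_0$,
$$\sup_{r\in\mathcal R}\ \sup_{t\ge0}e^{-\lambda t}\big(|x(t)|+\|u\|_t\big)<\infty.$$
It *stabilizes* (1) if it achieves the exponent $0$ and $\sup_r(|x(t)|+\|u\|_t)\to0$ for every $x_0$. The infimum of the achievable exponents is denoted by $\lambda^*(A,B)$.

Every well-posed deterministic feedback law is included, even one that measures $r$. The controllers we construct do not measure $r$. For them, *exponential stability* means exponential decay of the state and the input from arbitrary initial data, with constants independent of $r$.

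**Definition 2.** For a scalar signal $u$, put $m_u(t)=\min_{\rho\in[r_1,r_2]}|W_\rho u(t)|$. The *zero exponent* $\zeta\in[-\infty,\infty]$ is the infimum of the $\lambda\in\mathbb R$ for which there is an $M$ such that
$$\|u\|_t\le M\sup_{0\le s\le t}e^{\lambda(t-s)}m_u(s)\quad\text{for all scalar signals }u\text{ and all }t\ge0.\tag{4}$$

Thus $\zeta<0$ says that the delay operator is minimum phase, uniformly over all measurable delays. The plant plays no role in this definition.

**Proposition 1.**

1. *Replacing $k(s)$ by $e^{-\lambda s}k(s)$ replaces $\zeta$ by $\zeta-\lambda$.*
2. *If $k(0)=0$, then $\zeta=\infty$.*
3. *If $\int_0^\rho k(s)e^{-\sigma s}ds=0$ for some $\rho\in[r_1,r_2]$, then $\zeta\ge\operatorname{Re}\sigma$. Consequently, $\zeta>0$ if $|k(\rho)|>|k(0)|$ for some $\rho\in[r_1,r_2]$.*

*Proof.* For item 1, put $u_\lambda(t)=e^{-\lambda t}u(t)$. The new kernel maps $u_\lambda$ to $e^{-\lambda t}W_\rho u$. By integration by parts, $\|u_\lambda\|_t$ and $e^{-\lambda t}\|u\|_t$ are equivalent, uniformly in $t$.

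For item 2, take $U(t)=\sin\omega t$ for $t\ge0$. By (2) and the Riemann–Lebesgue lemma, $m_u\to0$ uniformly on $[0,r_1]$ as $\omega\to\infty$, whereas $\|u\|_{r_1}=2$ for large $\omega$.

For item 3, take $u(t)=\operatorname{Re}e^{\sigma t}$ for $t\ge0$. Then $m_u(t)=0$ for $t\ge r_2$, so (4) forces $\lambda\ge\operatorname{Re}\sigma$. Finally,
$$\sigma\int_0^\rho k(s)e^{-\sigma s}ds=k(0)-k(\rho)e^{-\sigma\rho}+o(1)$$
as $|\operatorname{Im}\sigma|\to\infty$ in any vertical strip. If $|k(\rho)|>|k(0)|>0$, Rouché's theorem gives zeros with positive real part. ∎

## 3. Main results

By discarding redundant inputs, we may assume that $B$ has a left inverse $L$.

**Theorem 1.** *Let $\zeta<0$, and let $F=A+BK$ be Hurwitz. There exist an integer $N\ge2$ and constants $\varepsilon_0,c>0$ such that, for $0<\varepsilon\le\varepsilon_0$, the proper and stable LTI controller*
$$\hat u(\sigma)=-\frac1{k(0)}\,\frac{\sigma}{(1+\varepsilon\sigma/N)^N-1}\,L(\sigma I-F)\,\hat x(\sigma)\tag{5}$$
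*makes (1) exponentially stable. For zero initial data, all $r\in\mathcal R$ and all $T>0$,*
$$\|x-x^\circ\|_{L^2(0,T)}\le c\sqrt\varepsilon\,\|w\|_{L^2(0,T)},\tag{6}$$
*where $\dot x^\circ=Fx^\circ+(I-BL)D_1w$ and $x^\circ(0)=0$.*

*Proof.* See Appendix A. ∎

**Corollary 1.** *Let $\zeta<0$, and let $\mathsf s(z,w)$ be a quadratic form with $\mathsf s(z,0)\le0$. Suppose that the delay-free plant can be made strictly dissipative: for some $K_0$, $P\succ0$ and $\eta>0$, and all $x,w$,*
$$2x^\top P\big((A+BK_0)x+D_1w\big)-\mathsf s(Cx+D_2w,w)\le-2\eta(|x|^2+|w|^2).\tag{7}$$
*Then a controller of the form (5) makes (1) exponentially stable and gives $\int_0^T\mathsf s(z,w)\,dt\ge0$ for zero initial data, all $r\in\mathcal R$ and all $T>0$.*

*Proof.* Take $K=K_0-\kappa B^\top P$. Replacing the vector field in (7) by that of $x^\circ$ adds
$$-2\kappa|B^\top Px|^2-2(B^\top Px)^\top LD_1w\le|LD_1w|^2/(2\kappa),$$
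which is at most $\eta|w|^2$ for large $\kappa$. Hence $F$ is Hurwitz and $\int_0^T\mathsf s(Cx^\circ+D_2w,w)\ge\eta\int_0^T|w|^2$. By (6), replacing $x^\circ$ by $x$ changes the left side by at most $c\sqrt\varepsilon\int_0^T|w|^2$. Take $\varepsilon$ small. ∎

**Remark 1.** The controller (5) has high gain, and $z$ contains no control term. Corollary 1 therefore gives no guarantee about control effort or measurement noise.

When $\zeta>0$, no other controller structure can replace (5).

**Theorem 2.** *Suppose that $\zeta>0$ and that $k$ is not identically zero on $[r_1,r_2]$. For every compact subset $\mathcal K$ of the open right half-plane there is an $n_0$ with the following property. If $p=1$ and $A$ has at least $n_0$ eigenvalues in $\mathcal K$, then no causal controller achieves the exponent $0$.*

*Proof.* See Appendix B. ∎

**Corollary 2.** *If $k$ is not identically zero on $[r_1,r_2]$, then*
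$$\sup_{(A,B)\ \mathrm{controllable}}\lambda^*(A,B)=\zeta,\tag{8}$$
*where the supremum ranges over all dimensions. The same equality holds if only finite-dimensional LTI controllers driven by $x$ are admitted.*

*Proof.* Multiplying $x$ and $u$ by $e^{-\lambda t}$ replaces $A$ by $A-\lambda I$ and, by Proposition 1, $\zeta$ by $\zeta-\lambda$. It preserves the LTI property of a controller. If $\lambda>\zeta$, Theorem 1 shows that $\lambda$ is achievable for every controllable plant. If $\lambda<\zeta$, Theorem 2 shows that it is not achievable for a large single-input Jordan block with eigenvalue $\lambda+1$. ∎

**Remark 2.** By Proposition 1, Theorem 2 applies to the gamma kernels $s^je^{-s}$ with $j\ge1$, however narrow the interval $[r_1,r_2]$ is.

### 3.1. *Monotone kernels*

**Theorem 3.** *Let $k$ be nonnegative and nonincreasing, with $k(0)>0$. Then $\zeta<0$ if $k(r_1)<k(0)$, and $\zeta=0$ if $k(r_1)=k(0)$.*

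The condition $k(r_1)<k(0)$ does not involve $r_2$. For such a kernel on $[0,\infty)$, Theorem 1 supplies a controller for every stabilizable plant and every $r_2$. In this sense the achievable delay margin is infinite.

*Proof.* Normalize $k(0)=1$. By (2),
$$U(t)=\int U(t-s)\,\pi_\rho(ds)+W_\rho u(t),\qquad \pi_\rho=k(\rho)\delta_\rho-k'(s)1_{[0,\rho]}(s)\,ds.\tag{9}$$
Here $\pi_\rho$ is a probability measure with mean $\int_0^\rho k\ge\bar s:=\int_0^{r_1}k>0$. It dominates the density $\nu=-k'1_{[0,r_1]}$. At each time we use a $\rho$ that attains $m_u(t)$.

Consider any time interval of length $T$, translated to $[0,T]$. Let $\bar m=\max_{[0,T]}m_u$, and let $[\alpha,\beta]$ be the range of $U$ on $[-r_2,0]$. If $\gamma>\bar m/\bar s$, then $U(t)-\gamma t$ cannot attain its maximum over $[-r_2,T]$ at a time $t>0$, since (9) would give $U(t)\le U(t)-\gamma\bar s+\bar m$. Arguing in the same way for $-U$, we obtain
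$$\alpha-c_0\bar m\le U\le\beta+c_0\bar m\quad\text{on }[-r_2,T],\qquad c_0=(T+r_2)/\bar s.$$
This proves, with $\theta=1$, that
$$\|u\|_t\le\theta\|u\|_{t-T}+c\max_{[t-T,t]}m_u.\tag{10}$$
For any $\theta\in(0,1]$, iterating (10) gives (4) for all $\lambda>T^{-1}\ln\theta$. Hence $\zeta\le0$. If $k(r_1)=1$, Proposition 1 with $\rho=r_1$ and $\sigma=2\pi i/r_1$ gives $\zeta=0$.

Now let $k(r_1)<1$, so that $\nu\ne0$. The function $\min(\nu,1)*\min(\nu,1)$ is continuous and positive on some interval $(s_1,s_2)$. Therefore the convolution power $\nu^{*2j}$ dominates a continuous function that is positive on $(js_1,js_2)$. Choose $j$, $T$ and $c_1\in(0,1)$ such that $\nu^{*2j}\ge c_1$ on $[T-r_2-1,T]\subset(0,\infty)$.

The functions $Z_1=U-\alpha+c_0\bar m$ and $Z_2=\beta+c_0\bar m-U$ are nonnegative on $[-r_2,T]$. By (9),
$$Z_i(t)\ge\int_0^t\nu(s)Z_i(t-s)\,ds-\bar m,\qquad 0\le t\le T.$$
Iterating $2j$ times gives $Z_i(t)\ge c_1\int_0^1Z_i-2j\bar m$ for $t\in[T-r_2,T]$. Add the bounds for $Z_1(t)$ and $Z_2(t')$, and use $Z_1+Z_2\ge\beta-\alpha$. The result is
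$$U(t')-U(t)\le(1-c_1)(\beta-\alpha)+(2c_0+4j)\bar m$$
for all $t,t'\in[T-r_2,T]$. This is (10) with $\theta=1-c_1$, so $\zeta<0$. ∎

### 3.2. *The constant kernel*

The kernel $k\equiv1$ lies exactly on the threshold. There the answer depends on the plant.

**Theorem 4.** *Let $k\equiv1$ and $p=1$, and fix $r_1>0$. Suppose that $(A,B)$ is stabilizable and that $A$ has no eigenvalue on the imaginary axis.*

1. *If $A$ has at most one eigenvalue in the open right half-plane, then for every $r_2>r_1$ there is a nonlinear sampled-data controller that makes (1) exponentially stable. It uses only $x$ and its own past output.*
2. *If $A$ has at least two such eigenvalues, then for all sufficiently large $r_2$ no causal controller stabilizes (1).*

*Proof.* See Appendix C. ∎

### 3.3. *A limitation of the existing matrix inequalities*

The proof of Theorem 1 in Feng *et al.* (2020), including their integral inequality (B.5), uses the two parts of $[r_1,r_2]$ separated by $r(t)$ only as a measurable partition. Their conditions therefore also certify stability when $[r_1,r(t)]$ is replaced by an arbitrary measurably varying set $\mathcal E(t)\subset[r_1,r_2]$. This stronger requirement can be impossible to meet.

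**Proposition 2.** *Let $k\ge0$ and $a>0$ satisfy*
$$\int_{r_1}^{r_2}(1-e^{-as})k(s)\,ds>2\int_0^{r_1}e^{-as}k(s)\,ds.\tag{11}$$
*Consider $\dot x(t)=ax(t)+\int_{[0,r_1]\cup\mathcal E(t)}k(s)u(t-s)\,ds$ with $x(0)\ne0$. For every controller that is causal in $\mathcal E$, there is an $\mathcal E$ for which $|x(t)|+\int_{t-r_2}^t|u|$ does not tend to zero.*

*Proof.* Let $\bar k=k$ on $[0,r_1]$ and $\bar k=k/2$ on $(r_1,r_2]$. Define
$$g(s)=\int_s^{r_2}e^{-a(\tau-s)}\bar k(\tau)\,d\tau,\qquad h(s)=\tfrac12\int_{\max(s,r_1)}^{r_2}k,$$
$$y(t)=x(t)+\int_0^{r_2}g(s)u(t-s)\,ds,\qquad H(t)=\int_0^{r_2}h(s)|u(t-s)|\,ds.$$
Condition (11) says that $h(0)>g(0)$. Choose $\delta\in(0,r_1]$ with $e^{a\delta}g(0)\le h(0)$.

On $[j\delta,(j+1)\delta)$, let $\theta=\pm1$ satisfy $\theta y(j\delta)=|y(j\delta)|$, and take $\mathcal E(t)=\{s\in[r_1,r_2]:\theta u(t-s)>0\}$. This choice uses only inputs applied before $j\delta$. With $b(t)=\frac12\int_{r_1}^{r_2}k(s)|u(t-s)|\,ds$, we have
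$$\dot y=ay+g(0)u+\theta b,\qquad \dot H=h(0)|u|-b.$$
Over this interval, $|y|+H$ increases by at least $(h(0)-e^{a\delta}g(0))\int|u|\ge0$. Hence $|y|+H\ge|x(0)|$ at every time $j\delta$. ∎

Under (11), the conditions of Feng *et al.* (2020) are thus infeasible for every choice of basis functions, even if a dynamic LTI controller is absorbed into the state. If $\int_{r_1}^{r_2}k>0$, then (11) holds for all large $a$.

## 4. Examples

### 4.1. *One controller for all delay bounds*

Take $\dot x=5x+v$, $k(s)=e^{-s}$ and $r_1=\ln2$. For $r_2\ge\ln8$, the left side of (11) exceeds $3/8-1/384$, while the right side is $21/64$. Proposition 2 therefore applies.

Nevertheless, the controller
$$\dot\xi=-35\xi-400x,\qquad u=-34\xi-400x$$
is exponentially stabilizing for every finite $r_2$. Indeed, $u=\dot\xi+\xi$, so for $t\ge r_2$ we have $v=\xi-d$ with $d(t)=e^{-r(t)}\xi(t-r(t))$. The transfer function from $d$ to $\xi$ is $400/(\sigma+15)^2$, whose peak gain is $16/9$. The peak gain from $\xi$ to $d$ is at most $1/2$. The loop gain is at most $8/9$, and it remains below one under a small exponential weight.

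### 4.2. *Constant delays do not determine the sign of $\zeta$*

Let $G(\sigma)=\frac12+(\sigma^2+2\sigma+2)^{-1}$, so that $|G|\le1$ in the right half-plane. The kernel
$$k_0(s)=1+e^{-s}\big(\cos\sqrt3s+3^{-1/2}\sin\sqrt3s\big)$$
has Laplace transform $1/(\sigma G(\sigma))$. For $\operatorname{Re}\sigma>0$,
$$\sigma\int_0^\rho k_0(s)e^{-\sigma s}ds=1/G(\sigma)-e^{-\sigma\rho}\big(1+O(e^{-\rho})\big).$$
Thus all zeros for constant delays $\rho\ge r_1$ satisfy $\operatorname{Re}\sigma\le ce^{-r_1}$ when $r_1$ is large.

The impulse response $\frac12\delta_0+e^{-t}\sin t$ of $G$ has integral one and changes sign, so its total variation exceeds one. Hence there are $\eta>0$ and a smooth periodic function $d_0$ with $|d_0|\le1$ whose periodic response $U_0$ takes values beyond both $\pm(1+\eta)^2$. Let $r_2-r_1$ be the period, and define $\lambda$ by $e^{\lambda r_2}=1+\eta$. For $t\ge0$, let $u$ be the derivative of $e^{\lambda t}U_0(t)$. By (2), for $t\ge r_2$,
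$$e^{-\lambda t}W_\rho u(t)=d_0(t)-e^{-\lambda\rho}U_0(t-\rho)+O(\lambda+e^{-r_1}).$$
For large $r_1$, the right side takes both signs as $\rho$ varies. So $m_u(t)=0$ for $t\ge r_2$, and $\zeta\ge\lambda$.

Since $\lambda$ is of order $1/r_1$, for large $r_1$ the kernel $e^{-\lambda s/2}k_0(s)$ has all its constant-delay zeros in $\operatorname{Re}\sigma\le-\lambda/4$. Yet its zero exponent is positive, and Theorem 2 applies.

## 5. Conclusion

For scalar absolutely continuous kernels that are not identically zero on the uncertain interval, the zero exponent is the exact limit on what feedback can guarantee for all controllable plants. LTI controllers that do not measure the delay approach this limit. For nonnegative nonincreasing kernels with $k(r_1)<k(0)$, neither the instability of the plant nor the size of $r_2$ prevents stabilization.

We have not treated matrix-valued kernels or general kernels with $\zeta=0$. We also leave open whether a linear controller can replace the nonlinear one in Theorem 4.

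## Appendix A. Proof of Theorem 1

By Proposition 1, $k(0)\ne0$, and we normalize $k(0)=1$. Fix $\mu>0$ such that $\zeta<-2\mu$ and $|e^{Fs}|\le ce^{-2\mu s}$. Write
$$[g]_t=\sup_{s\le t}e^{-\mu(t-s)}|g(s)|,\qquad \Omega(t)=\sup_{s\le t}e^{-\mu(t-s)}\|u\|_s.$$
Let $q$ be the probability density with $\hat q(\sigma)=(1+\varepsilon\sigma/N)^{-N}$. Its mean is $\varepsilon$ and its variance is $\varepsilon^2/N$.

The controller can react to a change of delay only after a lag, and this lag may push the effective delay beyond $r_2$. The next lemma absorbs the lag by a dilation of time.

**Lemma 1.** *There exist $N\ge2$ and $\varepsilon_1,c>0$ with the following property. For $\varepsilon\le\varepsilon_1$, $r\in\mathcal R$ and any scalar signal $u$, put $d=U-W_ru$ and $f=U-q*d$. Then $\Omega(t)\le c[f]_t$ for all $t$.*

*Proof.* Summing over consecutive windows and using (3) gives
$$|U(t)-U(t-s)|+|U(t)-d(t-s)|\le ce^{\mu s}\Omega(t),\qquad s\ge0.\tag{A.1}$$
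Put $\bar r=(r_1+r_2)/2$, $\gamma=1+\varepsilon/\bar r$ and $J=[\varepsilon r_1/\bar r,\varepsilon r_2/\bar r]$. Assume $\gamma\le2$ and $4\mu\varepsilon\le1$. Let $\tilde u$ be the derivative of $t\mapsto U(\gamma t)$.

For $s\in J$ and $\rho=r(t-s)$, the number $\tilde\rho=(\rho+s)/\gamma$ belongs to $[r_1,r_2]$. Extending $k'$ by zero, we obtain from (2)
$$
\begin{aligned}
U(t)-d(t-s)&=U(t)-k(\rho)U(t-\rho-s)+\int_0^{\rho+s}k'(\tau-s)U(t-\tau)\,d\tau,\\
W_{\tilde\rho}\tilde u(t/\gamma)&=U(t)-k(\tilde\rho)U(t-\rho-s)+\int_0^{\rho+s}\gamma^{-1}k'(\tau/\gamma)U(t-\tau)\,d\tau.
\end{aligned}
$$
Both right sides annihilate constants. By (A.1), they differ by at most $c\,\omega(\varepsilon)\Omega(t)$, where
$$\omega(\varepsilon)=\sup_{s\in J,\ \rho\in[r_1,r_2]}\Big(|k(\rho)-k(\tilde\rho)|+\|k'(\cdot-s)-\gamma^{-1}k'(\cdot/\gamma)\|_{L^1}\Big).$$
Translation and dilation are continuous in $L^1$, so $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.

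Chebyshev's inequality gives $\int_{J^c}q\le c/N$. Since $\int qe^{2\mu s}ds\le2$, Cauchy–Schwarz gives $\int_{J^c}qe^{\mu s}ds\le cN^{-1/2}$. Take $N$ large enough that $\int_Jq\ge1/2$.

Now $f(t)=\int_0^\infty q(s)(U(t)-d(t-s))\,ds$. The values $W_\rho\tilde u(t/\gamma)$, for $\rho\in[r_1,r_2]$, form an interval, so any average of them has modulus at least $m_{\tilde u}(t/\gamma)$. Splitting the integral into $J$ and its complement therefore yields
$$m_{\tilde u}(t/\gamma)\le2|f(t)|+c\big(\omega(\varepsilon)+N^{-1/2}\big)\Omega(t).$$
Apply (4) to $\tilde u$ with $\lambda=-2\mu$. Since $\|u\|_t\le\|\tilde u\|_{t/\gamma}$ and $\gamma\le2$,
$$\Omega(t)\le c[f]_t+c\big(\omega(\varepsilon)+N^{-1/2}\big)\Omega(t).$$
The constants are independent of $N$ and $\varepsilon$. Choose $N$ large and $\varepsilon_1$ small to absorb the last term. ∎

*Proof of Theorem 1.* Fix $N$ as in Lemma 1. The transfer matrix (5) is proper, and its poles are among the numbers $(N/\varepsilon)(e^{2\pi ij/N}-1)$, $1\le j<N$. We realize it with a Hurwitz state matrix. Until the last paragraph, constants are independent of $\varepsilon$ and $r$.

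First take zero initial data, and write $g=D_1w$ and $d=U-v$. Equation (5) is equivalent to $U=q*(U-L(\dot x-Fx))$. Hence
$$U=q*y,\qquad y=d+Kx-Lg,\qquad \dot x=Fx+(I-BL)g+B(U-y).$$
Put $\bar q(s)=\int_s^\infty q$ for $s\ge0$, and
$$\psi(t)^2=\int_0^te^{-2\mu(t-s)}|g(s)|^2ds.$$
Then $[\psi]_t=\psi(t)$ and $|x^\circ(t)|\le c\psi(t)$. By scaling, the $L^1$ and $L^2$ norms of $q(s)e^{\mu s}$ are $O(1)$ and $O(\varepsilon^{-1/2})$. Those of $\bar q(s)e^{\mu s}$ are $O(\varepsilon)$ and $O(\varepsilon^{1/2})$.

Apply Lemma 1 to each component, with $f=q*(Kx-Lg)$. This gives
$$\Omega(t)\le c[x]_t+c\varepsilon^{-1/2}\psi(t).\tag{A.2}$$
Let $Y=\bar q*y$, so that $\dot Y=y-U$. By (A.1) and (A.2),
$$|Y(t)-Y(t-s)|\le ce^{\mu s}\big(\varepsilon[x]_t+\sqrt\varepsilon\,\psi(t)\big).$$
Variation of constants and integration by parts give
$$x(t)-x^\circ(t)=\int_0^\infty Fe^{Fs}B\,\big(Y(t)-Y(t-s)\big)\,ds.$$
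Consequently $[x-x^\circ]_t\le c\varepsilon[x-x^\circ]_t+c\sqrt\varepsilon\,\psi(t)$. For small $\varepsilon$,
$$|x(t)-x^\circ(t)|\le c\sqrt\varepsilon\,\psi(t),\qquad |x(t)|\le c\psi(t).\tag{A.3}$$
Since $\|\psi\|_{L^2(0,T)}\le(2\mu)^{-1/2}\|g\|_{L^2(0,T)}$, this proves (6).

Finally, take $w=0$ and arbitrary initial data, with an integrable input history. Put $x_1(t)=x(t)-e^{-t}x(0)$ for $t\ge0$, and let $u_1$ be the zero-state response of the controller to $x_1$. The controller is stable, so $u-u_1$ decays exponentially. The pair $(x_1,u_1)$ is the zero-state closed-loop response to
$$g=(A+I)e^{-t}x(0)+BW_r(u-u_1).$$
This forcing decays exponentially, uniformly in $r$, with a bound proportional to the size of the initial data. By (A.3), the same holds for $x$, and hence for the controller state and for $u$. ∎

## Appendix B. Proof of Theorem 2

We first find a short disturbance that inputs of a given size cannot cancel at many points of $\mathcal K$. We then show that the delay can produce this disturbance from the controller's own past output.

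**Lemma 2.** *Let $\zeta>0$, $0<\delta\le r_1$ and $M>0$, and let $\mathcal K$ be a compact subset of the open right half-plane. There exist a step function $r^*\in\mathcal R$, a measurable function $e$ supported in $[0,\delta]$ with $|e|\le1$, and an integer $n_0$ with the following property. For every scalar signal $u$ with $\sup_t\|u\|_t\le M$, the Laplace transform of $W_{r^*}u-e$ has fewer than $n_0$ zeros in $\mathcal K$.*

*Proof.* Let $\mathcal U$ consist of the $U\in L^\infty_{\rm loc}$ that vanish for $t<0$ and have essential oscillation at most $M$ on every interval of length $r_2$. For a step function $r$, formula (2) defines $V_rU$ almost everywhere. We claim that, for some $r^*$ and $e$ as in the statement, the equation $V_{r^*}U=e$ has no solution in $\mathcal U$.

If $k(0)=0$, take $e=1_{[0,\delta]}$. On this interval $V_{r^*}U(t)=\int_0^tk'(s)U(t-s)\,ds$, which tends to zero with $t$. The claim follows.

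Let $k(0)\ne0$, and suppose that all these equations are solvable. Solutions that vanish for $t<0$ are unique on every interval $[0,t]$, because on successive intervals of length $r_1$ the equation is a Volterra equation of the second kind.

Given a scalar signal $u$, a time $t$ and $\eta>0$, continuity provides a step function $r$ with $|W_ru|\le m_u+\eta$ on $[0,t]$. Split $W_ru$ into its restrictions to the intervals $J_j=[j\delta,(j+1)\delta)\cap[0,t]$. Solve for each restriction by translation and scaling. By uniqueness, these solutions add up to the primitive of $u$ until time $t$. Letting $\eta\to0$, we obtain
$$\|u\|_t\le M\sum_j\sup_{J_j}m_u.$$
Summing a geometric series gives (4) for every $\lambda>0$. This contradicts $\zeta>0$ and proves the claim.

Fix such $r^*$ and $e$. If no $n_0$ exists, there are $U_j\in\mathcal U$ such that the transform of $f_j=V_{r^*}U_j-e$ has at least $j$ zeros in $\mathcal K$. The $U_j$ are uniformly bounded on bounded intervals. A subsequence therefore converges weak-$*$ on each bounded interval to some $U\in\mathcal U$.

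The $f_j$ are uniformly bounded. Since $r^*$ is a step function, they converge weak-$*$ to $f=V_{r^*}U-e$, which is nonzero by the claim. Hence $\hat f_j\to\hat f\not\equiv0$ locally uniformly in the open right half-plane. Hurwitz's theorem bounds the number of zeros of $\hat f_j$ in $\mathcal K$ for large $j$, a contradiction. ∎

*Proof of Theorem 2.* We may assume that $\mathcal K$ is symmetric under conjugation. Choose $\delta\in(0,r_1]$, $\kappa>0$ and an interval $J=[s_0,s_0+2\delta]\subset[r_1,r_2]$ such that
$$|k|\ge\kappa\ \text{on }J,\qquad \int_J|k'|\le\kappa/2.$$
Put $\ell=\lceil r_2/\delta\rceil$ and $c_0=\kappa/(4\ell)$. Take $r^*$, $e$ and $n_0$ from Lemma 2 with $M=2/c_0$. These objects do not depend on the plant.

Suppose that a controller achieves the exponent $0$. After a spectral projection, we may assume that all $n\ge n_0$ eigenvalues of $A$ lie in $\mathcal K$. The pair $(A,B)$ must then be controllable. Fix $x_0\ne0$ and set
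$$S=\sup_{r\in\mathcal R}\ \sup_t\|u\|_t.$$
Then $S<\infty$ by assumption, and $S>0$ because the free motion is unbounded.

Choose a delay $r$ for which $\|u\|_t\ge S/2$ at some time. On some interval $[t_1,t_1+\delta]$, the oscillation $\omega$ of $U$ is at least $S/(2\ell)$. Let $\alpha<\beta$ be points of this interval at which the two extreme values are attained. Put $t_0=t_1+\delta+s_0>0$.

For $t\in[t_0,t_0+\delta]$, the function
$$g(t,\rho)=\int_{r_1}^\rho k(s)u(t-s)\,ds$$
depends only on inputs applied before $t_0$. Both $t-\alpha$ and $t-\beta$ lie in $J$, and
$$g(t,t-\alpha)-g(t,t-\beta)=k(t-\beta)\big(U(\beta)-U(\alpha)\big)+\int_\alpha^\beta k'(t-\tau)\big(U(\tau)-U(\alpha)\big)d\tau.$$
The modulus of this difference is at least $\kappa\omega/2\ge c_0S$. By the intermediate value theorem and measurable selection, there are measurable $r^\pm:[t_0,t_0+\delta]\to[r_1,r_2]$ with
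$$g(t,r^-(t))-g(t,r^+(t))=c_0S\,e(t-t_0).$$
Extend both functions by $r$ before $t_0$ and by $r^*(t-t_0)$ after $t_0+\delta$.

Let $\Delta x$, $\Delta u$ and $\Delta v$ be the closed-loop responses to $r^+$ minus those to $r^-$, with the time origin moved to $t_0$. By causality, they vanish for negative times. On $[0,\delta]$, the signal $\Delta u$ does not yet contribute at lags beyond $r_1$. Therefore, for all times,
$$\Delta v=W_{r^*}\Delta u-c_0Se.$$
Also $\sup_t\|\Delta u\|_t\le2S$. Lemma 2, applied to $\Delta u/(c_0S)$, shows that $\widehat{\Delta v}$ has fewer than $n_0$ zeros in $\mathcal K$.

On the other hand, $\Delta x$ is bounded and $\Delta x(0)=0$, so
$$\int_0^\infty e^{-At}B\,\Delta v(t)\,dt=0.$$
By single-input controllability, the entries of $e^{-At}B$ span all functions $t^je^{-\sigma t}$, where $\sigma$ is an eigenvalue of $A$ and $j$ is less than its multiplicity. Thus $\widehat{\Delta v}$ has at least $n\ge n_0$ zeros in $\mathcal K$, a contradiction. ∎

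## Appendix C. Proof of Theorem 4

Here $v(t)=U(t)-U(t-r(t))$. The stable part of the plant decays exponentially whenever $u$ does, so it suffices to treat the unstable part.

*Proof of item 1.* If there is no unstable eigenvalue, take $u=0$. Otherwise the unstable coordinate can be scaled to satisfy $\dot x=ax+v$ with $a>0$. Let $\delta=r_2/\ell$ for a large integer $\ell$, with $\delta\le1/2$ and $e^{a\delta}\le2$. Define
$$R(t)=\max\big\{\tfrac12\|u\|_t,\ |x(t)|/(8\delta)\big\}.$$
The controller operates in cycles, each of which reduces $R$ by at least the factor $1-\delta$. If $R=0$ at the start of a cycle, it applies $u=0$ thereafter.

Otherwise, translate time, scale, and add a constant to $U$, so that the cycle starts at time $0$ with $R(0)=1$ and $|U|\le1$ on $[-r_2,0]$. At $t_j=j\delta$, put $\theta_j=1$ if $x(t_j)\ge0$ and $\theta_j=-1$ otherwise. On $[t_j,t_{j+1}]$, apply the constant input that gives
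$$U(t_{j+1})=-(1-\delta)\theta_j.$$
Then $|U|\le1$, $|v|\le2$ and $|u|\le2/\delta$. If $\theta_j\ne\theta_{j-1}$, then $x$ vanishes somewhere in $[t_{j-1},t_j]$, so $|x(t_j)|\le4\delta$.

Stop at the first $j\ge\ell+1$ for which one of the following cases occurs. This happens by $j=2\ell+1$.

*Case 1: $\theta_j\ne\theta_{j-1}$.* We have $|U|\le1-\delta$ on $[t_j-r_2,t_j]$ and $|x(t_j)|\le4\delta$. Hence $R(t_j)\le1-\delta$, and the cycle ends.

*Case 2: $\theta_i=\dots=\theta_j$, where $i=j-\ell-1$.* By the minimality of $j$, either $i=0$ or $\theta_i\ne\theta_{i-1}$. So $|x(t_i)|\le8\delta$. By symmetry, suppose that $\theta_i=1$. On $[t_{i+1},t_j]$, which has length $r_2$, we have $U=-1+\delta$ and hence $v\le\delta$. Consequently
$$0\le x(t_j)\le2e^{ar_2}(10+r_2)\,\delta.$$
Now apply, for a time $r_1$, the constant input
$$u_0=-x(t_j)\Big/\int_0^{r_1}se^{-as}\,ds.$$
During this time $U(t-r(t))=U(t_j)$, whatever the delay is. Thus $v(t)=(t-t_j)u_0$ and $x(t_j+r_1)=0$. The cycle ends with $R=r_1|u_0|/2$, which is at most $1/2$ if $\delta$ is small enough.

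Each cycle lasts between $r_2$ and $2r_2+\delta+r_1$. During a cycle, $|x|$ and $|u|$ are bounded by a fixed multiple of the initial value of $R$. Exponential stability follows. ∎

*Proof of item 2.* We may assume that $-A$ is Hurwitz, that $(A,B)$ is controllable and that $n\ge2$. We construct a random costate whose output changes sign in every block of time. We then choose the delay so that the control has no cumulative effect on the pairing of this costate with $x$.

*Step 1: the costate.* For $\xi\in\mathbb R^n$, let $\varphi_\xi(t)=\xi^\top e^{-At}B$. The set of $\xi$ for which $\varphi_\xi$ takes both signs on $(0,\infty)$ is open and symmetric. It is nonempty: if $\xi\ne0$ and $\xi^\top A^{-1}B=0$, then $\int_0^\infty\varphi_\xi=0$, while $\varphi_\xi\not\equiv0$ by controllability.

Let $\Gamma$ consist of a basis chosen from this set together with its negatives. The convex hull of $\Gamma$ is a neighbourhood of $0$. Choose $T$ so large that, for every $\xi\in\Gamma$, the function $\varphi_\xi$ takes both signs on $(0,T)$ and $e^{-A^\top T}\xi\in\operatorname{conv}\Gamma$. There is then a Markov chain $(\xi_j)_{j\ge0}$ on $\Gamma$, with $\xi_0$ fixed, such that
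$$\mathbb E[\xi_{j+1}\mid\xi_0,\dots,\xi_j]=e^{-A^\top T}\xi_j.\tag{C.1}$$
Put $\xi_j=\xi_0$ for $j<0$, and $\varphi(t)=\varphi_{\xi_j}(t-jT)$ on the block $[jT,(j+1)T)$. There are deterministic constants $0<b_1\le b_2$ such that, on every block, the positive and negative parts $\varphi^\pm$ both have integrals in $[b_1,b_2]$.

*Step 2: the delay.* Define
$$\Phi^\pm(t)=\int_0^t\varphi^\pm,\qquad \Psi^\pm(y)=\max\{t:\Phi^\pm(t)=y\},\qquad Q=b_2(\lceil r_1/T\rceil+2).$$
Set
$$r(t)=t-\Psi^\pm\big(\Phi^\pm(t)-Q\big),$$
with the upper sign where $\varphi(t)\ge0$ and the lower sign elsewhere. An interval of length at most $r_1$ carries $\varphi^\pm$-mass less than $Q$. An interval longer than $T(Q/b_1+2)$ carries mass greater than $Q$. Hence $r\in\mathcal R$ whenever $r_2\ge T(Q/b_1+2)$. Moreover, $r(t)$ depends only on $\varphi$ up to time $t$.

We have $\Psi^\pm(\Phi^\pm(s))=s$ almost everywhere with respect to $\varphi^\pm(s)\,ds$, and $U(\Psi^\pm(y))=0$ for $y<0$. The substitution $y=\Phi^\pm(s)$ therefore gives, for every signal $u$,
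$$\int_0^t\varphi^\pm v=\int_0^{\Phi^\pm(t)}\big[U(\Psi^\pm(y))-U(\Psi^\pm(y-Q))\big]dy=\int_{\Phi^\pm(t)-Q}^{\Phi^\pm(t)}U(\Psi^\pm(y))\,dy.$$
For either sign, the last integral is $Q$ times an average of values of $U$ on $[t-r_2,t]$. Subtracting the two identities yields
$$\Big|\int_0^t\varphi v\Big|\le Q\|u\|_t.\tag{C.2}$$

*Step 3: conclusion.* Take any causal controller and $x_0=\xi_0$. On each block,
$$\frac d{dt}\Big(\xi_j^\top e^{-A(t-jT)}x(t)\Big)=\varphi(t)v(t).$$
By causality, $x((j+1)T)$ is a function of $\xi_0,\dots,\xi_j$. Hence (C.1) gives
$$\mathbb E\big[\xi_j^\top x(jT)\big]=|\xi_0|^2+\mathbb E\int_0^{jT}\varphi v,$$
where the expectations are finite sums. By (C.2),
$$|\xi_0|^2\le c\sup_{r\in\mathcal R}\big(|x(jT)|+\|u\|_{jT}\big)\quad\text{for every }j.$$
The controller therefore does not stabilize the plant. ∎
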